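# Tight Bounds for Explaining Rankings with Hidden Bonuses

Claude

*Autonomous unpublished manuscript*

## Abstract

A published ranking may come from a linear utility function together with undisclosed bonuses for some candidates. Yan, Shetiya, Bhore, Golia and Chakraborty [KDD'26] showed that, for $n$ candidates with $d$ attributes, an explanation with the fewest bonuses can be found in $O(n^{2d+1}\log n)$ time. They also showed that the problem is NP-hard when $d$ is unbounded.

We give a deterministic algorithm that runs in $O(n^{2d-2})$ time for every fixed $d\ge4$, and in $n^{4+o(1)}$ time for $d=3$. The exponent $2d-2$ is conditionally optimal. For any fixed $d\ge2$, a smaller exponent would give an exponential improvement over exhaustive search for the satisfiability of Boolean formulas, including CNF formulas of unbounded width. For the variant with $g$ groups that each share one bonus, we lower the exponent from $2(d+g)$ to $d+g-1$.

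## 1 Introduction

Admissions offices and hiring committees often score candidates by a weighted sum of attributes and then adjust some of the scores. An auditor sees the attributes and the final order, but neither the weights nor the adjustments. Yan et al. [18] proposed to explain such an order by a weight vector and as few additive bonuses as possible.

**Example 1 (Scholarship list).** Five applicants, listed from last to first, have marks $(1,1)$, $(2,4)$, $(4,2)$, $(0,0)$ and $(5,5)$. Under weights $(z,1-z)$ with $0<z<1$, their scores are
$$1,\quad 4-2z,\quad 2+2z,\quad 0,\quad 5.$$
For $z>1/2$, one bonus for the fourth applicant explains the list. For $z\le1/2$, two bonuses are needed. Only the comparison between the second and third applicants depends on $z$, so the other three can be processed before $z$ is chosen. Our algorithms apply this observation recursively to smaller and smaller regions of weights.

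**Problem (Informal) Formulation.** In Singleton Group Bonus Linear Ranking (SGBLR), at most $k$ candidates receive individual bonuses. In $g$-Group Bonus Linear Ranking ($g$-GBLR), at most $k$ candidates are placed in $g$ hidden groups, each with one common bonus. In both problems the adjusted scores must give the observed order.

The algorithm of [18] for SGBLR lists the $O(n^{2d-2})$ orders that linear functions can induce, and computes a longest increasing subsequence (LIS) for each. Its stated running time is $O(n^{2d+1}\log n)$. We know of no published improvement, although existing tools give some. Constructing the arrangement directly gives $O(n^{2d-1}\log n)$. On non-degenerate inputs, traversing it with the dynamic LIS structure of Kociumaka and Seddighin [15] gives randomized time $\tilde O(n^{2d-4/3})$. Two questions remain. Is a polynomial cost per order necessary? Can the problem be solved in much less time than the number of orders?

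### 1.1 Our Contributions

For $d\ge3$ the answer to both questions is no. The second answer is conditional.

- We solve SGBLR deterministically in $O(n^{2d-2})$ time for $d\ge4$ and in $n^{4+o(1)}$ time for $d=3$ (Theorem 5).
- We show that time $O(n^{2d-2-\varepsilon})$, for any fixed $d\ge2$ and $\varepsilon>0$, would give an exponentially faster algorithm for Formula-SAT (Theorem 13). NP-hardness does not give a lower bound in any fixed dimension.
- We solve $g$-GBLR in $O(n^{d+g-1}+n\log n)$ time (Theorem 12). The bound in [18] is $O(n^{2(d+g)})$ for fixed $d$ and $g$.

We do not determine the exponent of SGBLR for $d=2$, and we make no optimality claim for $g$-GBLR.

## 2 Preliminaries

**Data model.** The dataset $\mathcal D=\{t_1,\dots,t_n\}$ consists of tuples in $\mathbb R^d$, indexed from the last position of the observed ranking $\pi$ to the first. We identify a tuple with its index. The numbers $d$ and $g$ are constants, and algorithms run on a real RAM. For a statement $E$, we write $[E]$ for $1$ if $E$ holds and $0$ otherwise.

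**Utility model.** A weight vector $w$ gives the score $s_w(t)=\sum_a w_a\,t[a]$. As in [18], weights range over
$$\Omega=\Big\{w\in\mathbb R^d:\ w_a>0\text{ for all }a,\ \sum\nolimits_a w_a=1\Big\}.$$
To allow arbitrary signs, run the algorithm once for each of the $2^d$ ways of negating attributes.

**Ranking.** Adjusted scores *realize* $\pi$ if they increase strictly with the index. This agrees with the algorithms of [18], which visit open regions of weights.

**Problem formulation.** The following two problems are from [18].

**Definition 2 (SGBLR).** Given $\mathcal D$, $\pi$ and $k$, find $w\in\Omega$ and $\mathbf v\in\mathbb R^n$ with at most $k$ non-zero entries such that the scores $s_w(t_i)+v_i$ realize $\pi$, or report that none exist.

**Definition 3 ($g$-GBLR).** Given $\mathcal D$, $\pi$ and $k$, find $w\in\Omega$, bonuses $v_1,\dots,v_g>0$ and labels $\ell_1,\dots,\ell_n\in\{0,\dots,g\}$, at most $k$ of them non-zero, such that the scores $s_w(t_i)+v_{\ell_i}$ realize $\pi$, or report that none exist. Here $v_0=0$.

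**Chains.** Let $\rho_w(i)\in\{1,\dots,n\}$ be the rank of $t_i$ in increasing order of $s_w$. In a tie, the larger index gets the smaller rank. Write $i\prec_w j$ if $i<j$ and $s_w(t_i)<s_w(t_j)$, or equivalently if $i<j$ and $\rho_w(i)<\rho_w(j)$. A *chain* is a set of tuples totally ordered by $\prec_w$. Let $L(w)$ be the largest size of a chain.

**Lemma 4 ([18]).** *For fixed $w$, the least number of non-zero bonuses needed to realize $\pi$ is $n-L(w)$. Such bonuses can be computed in $O(n\log n)$ time.*

*Proof.* The tuples without a bonus form a chain. Conversely, compute a longest chain with an LIS algorithm and extend its scores to a strictly increasing sequence of $n$ numbers. Give each other tuple the bonus that moves its score to the corresponding number. ∎

We also use two sentinels, $0$ and $n+1$, with $0\prec_w i\prec_w n+1$ for every tuple $i$. They are not counted in chains.

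## 3 Algorithmic Framework

### 3.1 Algorithmic Results for SGBLR

**Theorem 5.** *For every fixed $d\ge3$, a deterministic algorithm finds $w\in\Omega$ and a bonus vector that realize $\pi$ with the fewest possible non-zero bonuses, and thus solves SGBLR. Its running time is $O(n^{2d-2})$ for $d\ge4$, and $n^4\cdot2^{O(\sqrt{\log n\log\log n})}$ for $d=3$.*

We work in the affine space $\{w:\sum_a w_a=1\}$, which has dimension $D=d-1$. If $s_w(t_i)-s_w(t_j)$ is not constant on this space, its zero set is the *comparison hyperplane* $\mathcal C_{i,j}$. Let $\mathcal H$ list these hyperplanes, one for each such pair, together with the $d$ hyperplanes $w_a=0$. It has at most $N=\binom n2+d$ members.

A hyperplane *crosses* a cell if it meets the interior of the cell. We use Chazelle's hierarchical cuttings.

**Proposition 6 ([10]; see also [8, Lemma 2.7]).** *For fixed $D\ge2$ there is a constant $b>1$ with the following property. Given at most $N$ hyperplanes in $\mathbb R^D$, one can construct deterministically, in $O(N^D)$ time, a tree of cells (possibly unbounded simplices) such that:*

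1. *The root is $\mathbb R^D$, and each internal cell is the union of $O(1)$ children with disjoint interiors.*
2. *Level $i$ has $O(b^{iD})$ cells. Each is crossed by at most $m_i=N/b^i$ hyperplanes and comes with a list of them.*
3. *The leaves form the first level $e$ with $m_e<1$.*

As usual for cuttings, degenerate and repeated hyperplanes are allowed and are handled by symbolic perturbation. We fix an interior point $w_\Delta$ in every cell $\Delta$.

**Definition 7 (Active and settled tuples).** A tuple $i$ is *active* in $\Delta$ if one of its comparison hyperplanes crosses $\Delta$. Otherwise it is *settled*. By convention, the sentinels are always active, and all tuples are active at the root. We write $A_\Delta$ and $S_\Delta$ for the active and settled sets.

Active sets shrink along every path down the tree, and $|A_\Delta|\le2m_i+2$ on level $i$. A settled tuple compares in the same way with every other tuple throughout the interior of $\Delta$. In particular, its rank is constant there. We therefore omit the subscript $w$ from its rank and from comparisons that involve it.

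**Algorithm for SGBLR.** Each cell receives a *summary* of the chains formed by its settled tuples. Apart from a subpolynomial factor when $d=3$, the cost of passing a summary to a child depends only on the number of active tuples. At a leaf all tuples are settled, and the summary gives $L(w_\Delta)$.

> **Algorithm 1** REFINE
>
> 1. Build the tree of Proposition 6 for $\mathcal H$.
> 2. Traverse it depth first, keeping the summaries of the cells on the current path.
> 3. On entering a child $\Delta'$ of $\Delta$, compute $X=A_\Delta\setminus A_{\Delta'}$. Build the summary of $\Delta'$ from $X$ and the summary of $\Delta$.
> 4. At each leaf $\Delta$ with $w_\Delta\in\Omega$, read off $L(w_\Delta)$.
> 5. Return the $w_\Delta$ with the largest value, with the bonuses of Lemma 4.

**Analysis of REFINE for $d\ge4$.** Here the summary is a table. For $a<a'$ in $A_\Delta$, let $W_\Delta(a,a')$ be the largest size of a chain in
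$$\{i\in S_\Delta:\ a\prec i\prec a'\}.$$
Every comparison in this definition involves a settled tuple, so the table is valid throughout the interior of $\Delta$. It is zero at the root. At a leaf, $W_\Delta(0,n+1)=L(w_\Delta)$.

**Lemma 8.** *Let $\Delta'$ be a child of $\Delta$ and let $m=|A_\Delta|$. Then $W_{\Delta'}$ can be computed from $W_\Delta$ in $O(m^3/\log^{3/2}m)$ time.*

*Proof.* Put $w=w_{\Delta'}$ and take $a<a'$ in $A_{\Delta'}$. If $a\not\prec_w a'$, then $W_{\Delta'}(a,a')=0$ by transitivity. Otherwise,
$$W_{\Delta'}(a,a')=\max\Big(p+\sum_{h=0}^{p}W_\Delta(x_h,x_{h+1})\Big),\tag{1}$$
where the maximum is over $p\ge0$ and all sequences
$$a=x_0\prec_w x_1\prec_w\dots\prec_w x_{p+1}=a'\quad\text{with }x_1,\dots,x_p\in X.$$
Indeed, a chain in $S_{\Delta'}=S_\Delta\cup X$ splits at its members in $X$ into chains in $S_\Delta$. Conversely, such pieces concatenate to a chain.

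Form a digraph whose vertices are the members of $X$, together with a source copy and a sink copy of each member of $A_{\Delta'}$. Whenever $x\prec_w y$, add an arc from $x$ (or its source copy) to $y$ (or its sink copy) of length $y-x-1-W_\Delta(x,y)\ge0$. The length of the path $x_0,\dots,x_{p+1}$ is $a'-a-1$ minus the quantity maximized in (1).

Hence one all-pairs shortest paths computation on $O(m)$ vertices gives the whole table. Chan's deterministic algorithm [6] performs it in $O(m^3(\log\log m)^3/\log^2m)$ time. ∎

Level $i+1$ has $O((N/m_i)^D)$ cells, and their parents have $O(m_i)$ active tuples each. The traversal therefore takes time
$$O\Big(N^D\sum_{i<e}\frac{m_i^{\,3-D}}{\log^{3/2}(2m_i)}\Big).$$
Since $D\ge3$ and $m_i\ge b^{\,e-1-i}$, the sum is $O\big(\sum_{h\ge1}h^{-3/2}\big)=O(1)$. The total time is $O(N^D)=O(n^{2d-2})$. For $d\ge5$, the ordinary cubic shortest paths algorithm already gives this bound.

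**Analysis of REFINE for $d=3$.** Now $D=2$, so we can spend only about $m^2$ time on a cell with $m$ active tuples. We replace the table by an implicit summary.

**Definition 9 (Chain oracle).** For every $a\in A_\Delta\setminus\{n+1\}$ and $j,r\in\{0,\dots,n\}$, a *chain oracle* for $\Delta$ fixes a longest chain $K_\Delta(a,j,r)$ in
$$\{i\in S_\Delta:\ a\prec i,\ i\le j,\ \rho(i)\le r\}.$$
Given $(a,j,r)$, it reports the size of this chain. Given also $j'$, it reports the last member of the chain with index at most $j'$, if there is one.

At the root all these chains are empty. At a leaf, $|K_\Delta(0,n,n)|=L(w_\Delta)$. The next lemma is proved in Appendix A.

**Lemma 10.** *Suppose that $\Delta$ has a chain oracle with query time $T$. Let $\Delta'$ be a descendant of $\Delta$ and let $m=|A_\Delta|$. In $O(m^2T\log^4n)$ time one can build a chain oracle for $\Delta'$ that calls the oracle for $\Delta$ and has query time $O(T\log^3n)$.*

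To limit the growth of the query time, let $\tau=\lceil\sqrt{\log n\log\log n}\,\rceil$. Keep only the last level of the tree and the levels divisible by $\tau$. The resulting tree has depth $O(\log n/\tau)$, so every oracle has query time
$$T\le(\log n)^{O(\log n/\tau)}=2^{O(\tau)}.$$
A retained level $i>0$ has $O(b^{2i})$ cells, and their parents have $O(Nb^{\tau-i})$ active tuples each. By Lemma 10, the level costs $O(N^2b^{2\tau}T\log^4n)$. Summing over the levels gives $n^4\cdot2^{O(\tau)}$.

The following lemma completes the proof of Theorem 5.

**Lemma 11.** *REFINE returns a maximizer of $L$ over $\Omega$.*

*Proof.* A chain is defined by strict inequalities, so the set of maximizers is non-empty and open. It therefore meets the interior of some leaf $\Delta$. No member of $\mathcal H$ crosses $\Delta$. Hence its interior lies in $\Omega$ and $L$ is constant on it. So $w_\Delta$ is a maximizer, and step 4 examines it. ∎

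**Two dimensions.** For $d=2$ these summaries are too expensive. The sweep of [18] takes $O(n^3\log n)$ time, which becomes randomized $\tilde O(n^{8/3})$ time with [15]. Our contribution in this case is only the lower bound of Section 4.

### 3.2 Algorithm for $g$-GBLR

We treat the bonuses as extra coordinates, as in [18]. Two changes give the improvement. Only consecutive tuples need to be compared, and the summaries have linear size.

**Theorem 12.** *For fixed $d,g\ge1$, the problem $g$-GBLR can be solved deterministically in $O(n^{d+g-1}+n\log n)$ time.*

*Proof.* Scaling $w$ and $v$ together preserves the order. We may thus search over positive vectors $z=(w,v_1,\dots,v_g)$ with coordinate sum $1$ and rescale at the end. This space has dimension $D=d+g-1$.

Define matrices indexed by labels $p,q\in\{0,\dots,g\}$. Let $M_1(p,q)=[q\ne0]$, and for $i\ge2$ let
$$M_i(p,q)=\begin{cases}[q\neq0]&\text{if }s_w(t_{i-1})+v_p<s_w(t_i)+v_q,\\ \infty&\text{otherwise.}\end{cases}$$
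A labeling realizes $\pi$ exactly when all consecutive inequalities hold. So the least number of bonus recipients at $z$ is the least entry of the $(\min,+)$ product $M_1M_2\cdots M_n$.

These inequalities and the positivity constraints define at most $N=(g+1)^2n+d+g$ hyperplanes. Apply Proposition 6 to them. If $D=1$, build the tree by sorting and splitting at medians instead.

Call $M_i$ active in a cell if one of its hyperplanes crosses the cell, and call all matrices active at the root. Every other matrix is constant on the interior of the cell. The summary is the sequence $M_1,\dots,M_n$ with each maximal run of inactive matrices replaced by its product. On level $i$ it has length $O(m_i+1)$.

One scan turns it into the summary of a child: evaluate the newly inactive matrices at an interior point of the child and multiply adjacent inactive ones. The traversal therefore costs $O\big(\sum_{i<e}(N/m_i)^Dm_i\big)$. This is $O(N^D)$ for $D\ge2$ and $O(N\log N)$ for $D=1$.

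At a leaf, the summary is the entire product. The set of $z$ for which a given labeling realizes $\pi$ is open. As in Lemma 11, if any labeling is feasible, some leaf in the positive region attains the optimum. At the best such leaf, dynamic programming recovers the labels in $O(n)$ time. We compare their cost with $k$. ∎

## 4 Hardness Results

**Theorem 13.** *Fix $d\ge2$ and $0<\varepsilon\le1$. Suppose that SGBLR in dimension $d$ can be decided in $O(n^{2d-2-\varepsilon})$ time on instances with integer coordinates of magnitude $O(n^2)$. Then Formula-SAT with $\nu$ variables and $\ell$ leaves can be solved in time*
$$2^{\left(1-\frac{\varepsilon}{2d-2}\right)\nu}\,\ell^{O(1)}.$$

**Definition 14 (Formula-SAT).** The input is a formula with binary AND and OR gates and $\ell$ leaves, each a literal over $\nu\le\ell$ variables. The task is to decide whether it is satisfiable.

The satisfiability algorithm runs in the same machine model as the assumed algorithm. It would refute the hypothesis that, for every $\delta>0$, CNF-SAT has no $2^{(1-\delta)\nu}\ell^{O(1)}$-time algorithm [11]. This hypothesis places no bound on clause width. It remains open after the recently reported refutations of the Exponential Time Hypothesis, which concern fixed width [16]. We need only its weaker version for general formulas.

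**Reduction from Formula-SAT.** Given a formula $F$, put $D=d-1$, $\beta=\lceil\nu/(2D)\rceil$ and $B=2^\beta$. After adding unused variables, identify the variables with the bits of $D$ integers $z_1,\dots,z_D\in\{0,\dots,B^2-1\}$. The integer $z_a$ will be encoded by the real number $\xi_a=dB^2w_a$.

On $\Omega$, the affine function $c_0+\sum_{a\le D}c_a\xi_a$ is the score of the tuple with $t[a]=c_0+dB^2c_a$ for $a\le D$ and $t[d]=c_0$. We may therefore describe an instance as a sequence $\Gamma$ of affine functions. Write $L_\Gamma(w)$ for its longest chain length.

*Literals.* A literal prescribes one bit of some $z_a$. Let $Z\subseteq\{0,\dots,B^2-1\}$ be the set of values that satisfy it. The literal *fires* at $w$ if $z<\xi_a<z+1$ for some $z\in Z$.

Although $Z$ has $B^2/2$ elements, it is a sumset $P+Q$ with $|P|=B/2$ and $|Q|=B$. To see this, write $z=z'+Bz''$ with $0\le z',z''<B$. The literal restricts just one of the two summands. Let $P$ be the set of allowed values of that summand and $Q$ the set of all values of the other.

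List the sets in increasing order as $p_1,\dots,p_h$, with $h=B/2$, and $q_1,\dots,q_B$. The gadget for the literal is the sequence
$$p_1,\dots,p_h,\qquad \xi_a-q_1,\dots,\xi_a-q_B,\qquad p_1+1,\dots,p_h+1.$$
It has only $2B$ entries. Its *base* is $\kappa=h+1$.

*Gates.* An AND gate fires if both of its inputs fire, and an OR gate fires if at least one does.

Let $\Gamma\oplus\Gamma'$ be the concatenation of two sequences, with $\Gamma'$ shifted by an integer so that it lies entirely above $\Gamma$ throughout $\Omega$. Define $\Gamma\ominus\Gamma'$ in the same way, with $\Gamma'$ entirely below $\Gamma$. Then
$$L_{\Gamma\oplus\Gamma'}=L_\Gamma+L_{\Gamma'},\qquad L_{\Gamma\ominus\Gamma'}=\max(L_\Gamma,L_{\Gamma'}).$$
Let $I_s$ be the sequence of constants $1,\dots,s$. For a gate whose inputs have gadgets $\Gamma,\Gamma'$ and bases $\kappa,\kappa'$, use the following gadget.

| Gate | Gadget | Base |
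|---|---|---|
| OR | $(\Gamma\oplus I_{\kappa'})\ominus(\Gamma'\oplus I_{\kappa})$ | $\kappa+\kappa'$ |
| AND | $(\Gamma\oplus\Gamma')\ominus I_{\kappa+\kappa'+1}$ | $\kappa+\kappa'+1$ |

The SGBLR instance is the gadget of $F$. If it has $n$ entries and base $\kappa_F$, we set $k=n-\kappa_F-1$.

**Lemma 15.** *If a subformula has gadget $\Gamma$ and base $\kappa$, then for every $w\in\Omega$,*
$$L_\Gamma(w)=\kappa+[\text{the subformula fires at }w].$$

*Proof.* Consider a literal, and at first ignore the middle part of its gadget. A chain within one outer part has at most $h$ entries. If a chain leaves the first part at $p_i$ and enters the third at $p_j+1$, then $i\le j$ by integrality. Its length is therefore at most $i+(h-j+1)\le h+1$. Equality holds exactly for the chains
$$p_1,\dots,p_i,\ p_i+1,\dots,p_h+1.$$
The middle part is decreasing, so it contributes at most one entry. It can extend the displayed chain exactly when $p_i<\xi_a-q<p_i+1$ for some $q\in Q$. Since $Z=P+Q$, this holds for some $i$ exactly when the literal fires.

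For a gate, let $\alpha,\alpha'\in\{0,1\}$ indicate whether its inputs fire. By induction, the OR gadget has longest chain length $\kappa+\kappa'+\max(\alpha,\alpha')$. For the AND gadget the length is
$$\kappa+\kappa'+\max(\alpha+\alpha',1)=\kappa+\kappa'+1+\alpha\alpha'.\qquad∎$$

**Lemma 16.** *The constructed instance is a YES instance if and only if $F$ is satisfiable.*

*Proof.* By Lemmas 4 and 15, it is a YES instance exactly when $F$ fires at some $w\in\Omega$.

Suppose that $z_1,\dots,z_D$ satisfy $F$. Set $w_a=(z_a+\frac12)/(dB^2)$ for $a\le D$, and $w_d=1-\sum_{a\le D}w_a>0$. Then exactly the true literals fire, so $F$ fires.

Conversely, suppose that $F$ fires at $w$. Set $z_a=\lfloor\xi_a\rfloor\bmod B^2$. Every literal that fires is true under this assignment. The gates are monotone, so $F$ is true. ∎

*Proof of Theorem 13.* Every base is at most $\ell(B/2+2)$, and each gate adds as many constant entries as its base. Thus $2B\ell\le n=O(\ell^2B)$.

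The entries of a literal gadget take values in $[-dB^2,dB^2]$. The widths of such ranges add under $\oplus$ and $\ominus$, with one extra unit for separation. So all coordinates are integers of magnitude $O(\ell B^2+n)=O(n^2)$.

The construction takes $B\,\ell^{O(1)}$ time, and the assumed algorithm takes $B^{2D-\varepsilon}\ell^{O(1)}$ time. The theorem follows from $B\le2^{\nu/(2D)+1}$. ∎

**Remark 17.** The lower bound also holds when $w$ ranges over all of $\mathbb R^d$. For each $a=1,\dots,d$, append the sequence $w_a,2w_a,\dots,(k+2)w_a$ using $\oplus$, and keep $k$ unchanged. This does not alter the number of bonuses needed on $\Omega$, and it increases $n$ by a constant factor. Any solution leaves two entries of each new sequence without a bonus, which forces $w_a>0$. After scaling, $w\in\Omega$.

## 5 Related Work

**Explaining rankings.** Gale and Marian [14] study additive bonuses as a tool for fair ranking. The two problems considered here are due to Yan et al. [18]. So are their treatment through comparison hyperplanes, the reduction to LIS, and the use of bonuses as coordinates.

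**Searching an arrangement.** Shrinking an instance to the parts that can still change, and then recursing, is a known method. It appears in Eppstein's offline algorithm for minimum spanning trees [13] and in Chan's algorithm for Klee's measure problem [7]. For curve matching under translation, Efrat, Indyk and Venkatasubramanian [12] combine a coarse subdivision with dynamic reachability. Bringmann, Künnemann and Nusser [4] traverse an arrangement with an offline dynamic structure. REFINE belongs to this line of work.

**Distance oracles.** Appendix A uses additively weighted Voronoi diagrams on planar graphs, following Cabello [5]. Its closest precedent is the alignment oracle of Charalampopoulos, Gawrychowski, Mozes and Weimann [9]. From that work we take the ideas of nesting such diagrams and of locating a vertex by binary search among optimal paths. Their sites lie on the boundary of a piece, and their oracle preprocesses the whole grid. Our sites lie anywhere in the grid, which is accessible only through the previous oracle.

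**Reductions from formulas.** AND and OR gadgets for subsequence problems were developed by Abboud, Hansen, Vassilevska Williams and Williams [2] and by Abboud and Bringmann [1]. Our gate gadgets follow the same pattern. The factor two in our exponent comes from the literal gadget, in which $O(B)$ tuples test a bit of a number with $B^2$ possible values.

## 6 Conclusion and Future Work

For every fixed $d\ge3$, the exponent of SGBLR is exactly $2d-2$, unless exhaustive search for Formula-SAT can be improved exponentially. For $d=2$, it remains open whether the quadratic lower bound can be matched. It is also open whether $d+g-1$ is the right exponent for $g$-GBLR. Our results are asymptotic. We have not implemented the algorithms or compared them with the integer programs of [18].

## Appendix A: Missing Details of REFINE for Three Dimensions

We prove Lemma 10. Put $S=S_\Delta$ and $X=A_\Delta\setminus A_{\Delta'}$. We call the members of $X$ *sites*. A *probe* is a query to the oracle for $\Delta$. Each bound on probes below also bounds the remaining work.

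During the traversal we keep the ranks of settled tuples in one array. With each cell on the current path we also keep the sorted list of ranks not taken by its settled tuples. Sorting the tuples of $A_\Delta$ at $w_{\Delta'}$ then gives the ranks of the sites, and the list for $\Delta'$, in $O(m\log m)$ time. Only ranks of tuples in $S\cup X$ are used below. These are constant on the interior of $\Delta'$.

### A.1 Chains as Paths in a Grid

Consider the grid of vertices $(j,r)\in\{0,\dots,n\}^2$, where $j$ is the *column* and $r$ is the *row*. A *path* visits consecutive columns from left to right, with one vertex in each. A step from $(i-1,r)$ to $(i,r')$ has gain
$$c_i(r,r')=[\,i\in S\text{ and }r<\rho(i)\le r'\,]-(n+1)\max(0,r-r').$$
The gain of a path is the sum of the gains of its steps.

Place each site $x$ at the vertex $(x,\rho(x))$. For $q=(j,r)$ with $j>x$, let $\gamma(x,q)$ be the largest gain of a path from $x$ to $q$. We claim that
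$$\gamma(x,q)=|K_\Delta(x,j,r)|-(n+1)\max(0,\rho(x)-r).\tag{2}$$
A path collects at most $n$ from the indicator terms, so an optimal path has the least possible total descent. If $r<\rho(x)$, such a path never ascends and collects nothing, and $K_\Delta(x,j,r)$ is empty. If $r\ge\rho(x)$, it never descends. The tuples it collects then form a chain in the set defining $K_\Delta(x,j,r)$. This proves that the right side of (2) is an upper bound.

The following path $P(x,q)$ attains it. In column $j'<j$, its row is the rank of the last member of $\{x\}\cup K_\Delta(x,j,r)$ with index at most $j'$. In column $j$, its row is $r$. Thus one probe gives $\gamma(x,q)$, and one probe gives the row of $P(x,q)$ in any column.

Two paths *meet* if the first is weakly below the second in some common column and weakly above it in some common column.

**Lemma 18.** *Let $q,q'$ lie to the right of both sites $x,y$. If $P(x,q)$ and $P(y,q')$ meet, then*
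$$\gamma(x,q')+\gamma(y,q)\ge\gamma(x,q)+\gamma(y,q').$$

*Proof.* For $r_1<r_2$ and $r_1'<r_2'$ we have
$$c_i(r_1,r_1')+c_i(r_2,r_2')\ge c_i(r_1,r_2')+c_i(r_2,r_1').\tag{3}$$
By telescoping, it suffices to check this when $r_2=r_1+1$ and $r_2'=r_1'+1$. In that case the left side minus the right side equals
$$(n+1)[r_1=r_1']-[\,i\in S\text{ and }r_1=r_1'=\rho(i)-1\,]\ge0.$$

If the paths share a vertex, exchange their tails there. Otherwise their order reverses during some step, and we exchange their tails during that step. By (3), the total gain does not decrease. ∎

### A.2 Finding the Best Site

Fix a non-empty set $Y\subseteq X$, a column $j_0$ to the right of all its sites, and weights $\omega(x)$ for $x\in Y$ with distinct fractional parts. For vertices $q$ in columns $j_0,\dots,n$, put
$$f_x(q)=\omega(x)+\gamma(x,q).$$
The *owner* of $q$ is the site of $Y$ that maximizes $f_x(q)$. It is unique because gains are integers. A *run* is a maximal interval of a column with a single owner.

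**Lemma 19.** *Every column $j\ge j_0$ has at most $2|Y|-1$ runs, and they can be computed with $O(|Y|\log^2n)$ probes.*

*Proof.* First take two sites $x<y$, and let $R=\{r:f_y(j,r)>f_x(j,r)\}$. Consider a row $r\notin R$.

Suppose that the row of $P(x,(j,r))$ in column $y$ is at least $\rho(y)$. Then this path meets $P(y,(j,r'))$ for every $r'>r$. By Lemma 18,
$$f_x(j,r')-f_y(j,r')\ge f_x(j,r)-f_y(j,r)>0.$$
So $R$ contains no row above $r$. If instead the row in column $y$ is less than $\rho(y)$, the same argument shows that $R$ contains no row below $r$.

Hence $R$ is an interval. Moreover, $O(1)$ probes show either that a given row lies in $R$ or on which side of it $R$ must lie. Binary search finds a member of $R$ or shows that $R$ is empty. Two further searches find its ends. This takes $O(\log n)$ probes.

It follows that no two sites alternate as $x,y,x,y$ or $y,x,y,x$ among the owners of the runs. A sequence over $|Y|$ symbols with no such alternation and no equal neighbors has length at most $2|Y|-1$ [17].

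To compute the runs, split $Y$ into halves, solve both recursively, and overlay the two partitions. Each of the $O(|Y|)$ resulting intervals has two candidate owners and is resolved by the two-site procedure. The recursion has $O(\log n)$ levels. ∎

**Lemma 20.** *With $O(|Y|\log^3n)$ probes one can build a structure that finds the owner of any vertex in columns $j_0,\dots,n$ with $O(\log^2n)$ probes.*

*Proof.* If $x$ owns $q$, call $P(x,q)$ the *geodesic* of $q$, and call $x$ its owner. Geodesics have two properties.

- **(a)** Every vertex $p$ of $P(x,q)$ in a column at least $j_0$ is owned by $x$. Indeed, if $u$ is the gain of the part after $p$, then $f_y(p)+u\le f_y(q)<f_x(q)=f_x(p)+u$ for every $y\ne x$.
- **(b)** Geodesics with different owners do not meet, so one is strictly below the other in all common columns. Otherwise Lemma 18 would contradict the inequalities $f_x(q)>f_y(q)$ and $f_y(q')>f_x(q')$.

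Add rows $-1$ and $n+1$ as artificial geodesics with two dummy owners, which own nothing else. Both properties still hold.

*Channels.* A *channel* is given by a range of columns $[j_1,j_2]$ and two geodesics with different owners, $P^-$ below $P^+$, that both reach column $j_2$. It consists of the vertices in these columns that lie weakly between the two geodesics. Its *word* is the list of runs of column $j_1$, restricted to the channel. The word has at least two runs. The *size* $\mu$ of the channel is the number of these runs minus two.

The owner of every vertex $q$ of a channel occurs in its word. If this is the owner of $P^-$ or $P^+$, the claim follows from (a). Otherwise, by (b), the geodesic of $q$ lies strictly between $P^-$ and $P^+$ in column $j_1$. By (a), its vertex in that column has the same owner as $q$.

*Construction.* We build a tree of channels. The root has columns $[j_0,n]$ and is bounded by the two artificial geodesics. Lemma 19 gives its word, and its size is at most $2|Y|-1$. A channel is a leaf if $\mu=0$ or $j_1=j_2$.

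For any other channel, let $j=\lceil(j_1+j_2)/2\rceil$. Compute the runs of column $j$ within the channel by applying Lemma 19 to the real sites in its word. This is valid because these sites include all real owners in the channel. It costs $O(\mu\log^2n)$ probes.

Suppose there are $\mu'+2$ runs. Put $P_0=P^-$ and $P_{\mu'+1}=P^+$. For $1\le h\le\mu'$, let $P_h$ be the geodesic of any vertex in the $h$-th interior run. The children of the channel are:

- one channel with columns $[j,j_2]$, bounded by $P^-$ and $P^+$, which has size $\mu'$;
- for each $h=0,\dots,\mu'$, a channel with columns $[j_1,j-1]$, bounded by $P_h$ and $P_{h+1}$.

Consecutive paths $P_h$ and $P_{h+1}$ have different owners. By (a) and (b), the paths therefore pass through runs of the parent's word with indices
$$0=i_0<i_1<\dots<i_{\mu'+1}=\mu+1.$$
One probe per path locates these runs. The words of the children of the second kind are the corresponding subwords, and their sizes sum to
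$$\sum_{h=0}^{\mu'}(i_{h+1}-i_h-1)=\mu-\mu'.$$

Thus the children cover the parent, and their sizes sum to $\mu$. A child has at most half of the parent's columns, rounded up. So the tree has $O(\log n)$ levels, each of total size $O(|Y|)$. The construction uses $O(|Y|\log^3n)$ probes.

*Queries.* Descend to a leaf that contains $q$. Choosing a child needs at most one binary search among the paths $P_h$ in the column of $q$, which costs $O(\log n)$ probes. At a leaf with a single column, look up $q$ in the word. At a leaf of size zero, compare the at most two real sites of the word. ∎

### A.3 Extending the Oracle

*Proof of Lemma 10.* We treat each $a\in A_{\Delta'}\setminus\{n+1\}$ separately. Let $X_a=\{x\in X:a\prec x\}$, listed as $x_1<\dots<x_p$. For $x\in X_a$, let $\lambda(x)$ be the largest size of a chain in $\{i\in S\cup X:a\prec i\}$ that ends at $x$.

A chain either avoids $X$ or has a last member in $X$. Therefore
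$$|K_{\Delta'}(a,j,r)|=\max\Big\{|K_\Delta(a,j,r)|,\ \max_{\substack{x\in X_a\\ x\le j,\ \rho(x)\le r}}\big(\lambda(x)+|K_\Delta(x,j,r)|\big)\Big\},\tag{4}$$
and
$$\lambda(x)=1+|K_{\Delta'}(a,x-1,\rho(x)-1)|.\tag{5}$$

*Sizes.* We compute $\lambda(x_1),\lambda(x_2),\dots$ in order, using the logarithmic method [3]. A *block* is a subset of $X_a$ of the form $\{x_{(h-1)2^s+1},\dots,x_{h2^s}\}$. As soon as all values $\lambda$ in a block are known, build the structure of Lemma 20 for it. Use the weights $\omega(x)=\lambda(x)+x/(n+1)$, and let $j_0$ be the column after the last site of the block. A block whose last site is $n$ needs no structure.

To evaluate (4), compute the first term directly, and also the term for $x=j$ if there is one. The sites with $x<j$ form a union of $O(\log n)$ blocks. Find the owner of $(j,r)$ in each of them. By (2):

- if $\rho(x)>r$, then $f_x(j,r)<0$;
- if $\rho(x)\le r$, then $\lfloor f_x(j,r)\rfloor=\lambda(x)+|K_\Delta(x,j,r)|\ge1$.

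So whenever a block contributes a term to (4), its owner gives the largest such term. We obtain the value of (4) and a maximizer with $O(\log^3n)$ probes. We break ties by a fixed rule, and regard $a$ as the maximizer when the first term is chosen. Evaluating (5) involves only earlier sites, whose blocks are already built.

*Members.* Let the *parent* of $x$ be the maximizer found while evaluating (5). This defines a tree rooted at $a$, in which indices increase away from the root. At each node, store pointers to its ancestors at distances $1,2,4,\dots$.

Given $(a,j,r)$, let $a=y_0,y_1,\dots,y_h$ be the tree path to the maximizer of (4). Define $K_{\Delta'}(a,j,r)$ to be the concatenation of the pieces
$$K_\Delta\big(y_{i-1},\,y_i-1,\,\rho(y_i)-1\big),\ y_i\qquad(i=1,\dots,h),$$
followed by $K_\Delta(y_h,j,r)$. By (4) and (5), this is a longest chain of the required kind.

To report its last member with index at most $j'$, answer "none" if $j'\le a$. Otherwise, use the ancestor pointers to find the last $y_i\le j'$ and its successor on the tree path, if any. Then probe the chain $K_\Delta(y_i,\cdot,\cdot)$ that follows $y_i$ in the concatenation. If that chain has no member with index at most $j'$, the answer is $y_i$ when $i\ge1$ and "none" when $i=0$.

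*Cost.* Both kinds of query take $O(T\log^3n)$ time. For each $a$, the blocks have total size $O(m\log n)$, so the construction uses $O(m\log^4n)$ probes. There are at most $m$ choices of $a$, which gives the bound $O(m^2T\log^4n)$. ∎
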